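# Stable Polynomial-Time Retrieval of Random Undamped Multidimensional Harmonics Near the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $N$-dimensional array with $P$ samples and $M$ snapshots cannot determine more than $R_*=2MP/(N+2M)$ generic undamped harmonics. Spatial smoothing misses this limit by a constant factor. For one snapshot it reaches about $0.34P$ instead of $0.5P$ in two dimensions, and the ratio grows exponentially with $N$. We close the gap for independent harmonics with uniformly distributed frequencies and bounded amplitudes of bounded density. Fix $N\ge2$, $M$ and $\epsilon>0$, and let the number of harmonics be known and at most $(1-\epsilon)R_*$. If every side of the array is at least $C\log P$, then with high probability all harmonics can be recovered in polynomial time under adversarial noise of inverse-polynomial size. All but an arbitrarily small fixed multiple of $P$ can be located in time $O(P\log P)$ at a sufficiently high constant signal-to-noise ratio. Time is counted in exact real arithmetic with eigenvalue decompositions. The results are asymptotic and the constants are large.**

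***Index Terms*—multidimensional harmonic retrieval, Vandermonde matrix, spatial smoothing, identifiability, super-resolution.**

## I. Introduction

Multidimensional Harmonic Retrieval (MHR) underlies parameter estimation in radar, channel sounding and array processing. In its undamped form it asks for the frequencies $f_r\in\mathbb T^N=(\mathbb R/\mathbb Z)^N$ and amplitudes $c_r\in\mathbb C^M$ in

$$x(k)=\sum_{r=1}^R c_r\,e^{2\pi i k^Tf_r}.\tag{1}$$

Here $k$ runs over an $I_1\times\cdots\times I_N$ integer grid with $I_n\ge2$, centred as nearly as possible at the origin, and $M$ is the number of snapshots. Put $P=\prod_n I_n$. Counting real unknowns and equations gives the limit

$$R\le R_*:=\frac{2MP}{N+2M}.\tag{2}$$

Above it, the constant rank theorem shows that almost every solution belongs to a continuum of solutions.

A long line of work has raised the number of harmonics that can be retrieved [2]–[6]. Sørensen and De Lathauwer [1] used the coupled Canonical Polyadic Decomposition (CPD) to exploit all modes jointly. For unconstrained generators and $M\ge R$, their uniqueness bound is within one harmonic of the parameter count. With few snapshots they first apply spatial smoothing and, for undamped harmonics, Forward-Backward Averaging (FBA). For subarrays of size $S_1\times\cdots\times S_N$ this requires $R\le\prod S_n$ and $R\le 2M\prod(I_n+1-S_n)$. Superadditivity of the geometric mean then gives

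$$R\le\frac{2M}{\big(1+(2M)^{1/N}\big)^N}\prod_{n}(I_n+1).\tag{3}$$

For $N=1$ this essentially agrees with (2). For $N\ge2$ it does not.

Algebraic geometry yields generic uniqueness close to the parameter count [7], [8], but no efficient algorithm. Moment matrix extension [9] can pass the smoothing bound, at the price of solving polynomial systems in many unknowns. Guarantees under noise typically assume separated frequencies or separated clusters [10]–[12]. In compressed sensing the analogous limit is attained by designing the measurements [13], which is not possible in (1). We know of no published polynomial-time method that stably exceeds (3) by a constant factor as all $I_n$ grow.

In this paper we show that random undamped harmonics can be retrieved efficiently and stably for $R\le(1-\epsilon)R_*$. We assume that $N\ge2$, $M$ and $\epsilon$ are fixed and that $R$ is known. The harmonics are independent, with uniform frequencies and bounded amplitudes of bounded density. If all $I_n\ge C\log P$, every harmonic is recovered with high probability, in polynomial time and under inverse-polynomial noise (Theorem IV.1). All but a small multiple of $P$ are located in nearly linear time at a high constant signal-to-noise ratio (Theorem IV.2).

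The method localizes (1) to frequency patches containing $O(\log P)$ harmonics and solves these by global optimization, much as concatenated codes treat their inner blocks [14]. We prove the local solutions mostly correct by quantifying the tangency argument for generic identifiability, cf. [15]. We then enlarge the patches repeatedly. At each step the current estimates cancel most harmonics to second order, and a subspace test in the spirit of error-locating decoding [16] finds the rest.

Section II collects the algebraic tools. Section III reduces MHR to local problems. Section IV states and proves the recovery results. Section V compares them with earlier bounds, and Section VI concludes.

*Notation:* Matrices are upper case boldface. The symbol $|\cdot|$ denotes Euclidean norm, wrap-around distance or cardinality, and $e_i$ is the $i$th unit vector. We write

$$\sigma_{\min}(\mathbf X)=\min_{|x|=1}|\mathbf Xx|,\quad \operatorname{vol}\mathbf X=\det(\mathbf X^H\mathbf X)^{1/2},\quad \mathcal V(\mathbf X)=\det(\mathbf I+\mathbf X^H\mathbf X)^{1/2}.$$

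Both $\operatorname{vol}$ and $\mathcal V$ are submultiplicative under concatenation of columns. For a column submatrix $\mathbf Y$ of $\mathbf X$ we have $\mathcal V(\mathbf X)\ge\mathcal V(\mathbf Y)\ge\operatorname{vol}\mathbf Y$. An *operation* is an exact arithmetic operation, comparison or evaluation of an elementary function. An eigenvalue decomposition of order $q$ counts as $q^{O(1)}$ operations.

## II. Algebraic Foundations

### A. Vandermonde matrices and their Jacobians

Put $m=2M$ and $d=N+m$. A *harmonic* is a pair $\theta=(u,c)\in\mathbb T^N\times[-1,1]^m$. Section III explains why the amplitudes may be taken real. Let

$$v_D(u)=(e^{2\pi ik^Tu})_{\|k\|_\infty\le D},\qquad F_D(\theta)=c\otimes v_D(u).$$

For a set $S$ of frequencies, $\mathbf V_D(S)$ has the columns $v_D(u)$, $u\in S$. For a set $Z$ of harmonics, $\mathbf J_D(Z)$ has as columns the $d$ partial derivatives of $F_D$ at each $\theta\in Z$. All these columns are conjugate-symmetric in $k$, so their Gram matrices are real.

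Let $\mathcal P_D$ be the space of trigonometric polynomials of degree at most $D$ in each variable, with the Euclidean norm $\|\cdot\|$ on coefficients. Throughout, a large integer $L$ bounds all degrees, and finite sets have $L^{O(1)}$ elements. Taking values, products or the first two derivatives then costs a factor $L^{O(1)}$. Except in Lemmas II.1 and II.2, $\Lambda$ exceeds a sufficiently high power of $L$.

For $w\in\mathcal P_D^m$ write $w[\theta]=c^Tw(u)$. We say that $w$ *annihilates* $\theta$ if $\nabla w[\theta]=0$. The $c$-part of this gradient is $w(u)$, so annihilation implies $w[\theta]=0$. For a scalar function $g$,

$$\nabla(gw)[\theta]=g(u)\nabla w[\theta]+w[\theta]\,\nabla g(u).\tag{4}$$

Multiplication by $g$ therefore preserves annihilation. If $g(u)\ne0$, it acts on gradients as $g(u)(\mathbf I+\mathbf N)$ with $\mathbf N^2=0$. If $g(u)=0$, then $g^2w$ annihilates $\theta$.

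We call $S$ *$(D,\Lambda)$-independent* if $\sigma_{\min}(\mathbf V_D(S))\ge1/\Lambda$. It then has Lagrange polynomials in $\mathcal P_D$ of norm at most $\Lambda$.

We call $Z$ *$(D,\Lambda)$-regular* if $\sigma_{\min}(\mathbf J_D(Z))\ge1/\Lambda$. Each $\theta\in Z$ then has $d$ *dual polynomials* of norm at most $\Lambda$, with gradients $e_1,\dots,e_d$ at $\theta$, which annihilate the rest of $Z$. The frequencies of a regular set are $(D,\Lambda)$-independent and at least $\Lambda^{-2}$ apart, and its amplitudes have norm at least $\Lambda^{-2}$.

**Lemma II.1.** *Let $\mathbf X$ have $q$ columns of norm at most $a$, where $a\ge1$. Let $\operatorname{vol}\mathbf X\ge e^{-\Psi}$ and $\Lambda>\sqrt q$. After deleting at most $(\Psi+q\log a)/\log(\Lambda/\sqrt q)$ columns, $\sigma_{\min}\ge1/\Lambda$.*

*Proof.* While $\sigma_{\min}<1/\Lambda$, some column is within $\sqrt q/\Lambda$ of the span of the others. Deleting it multiplies the volume by at least $\Lambda/\sqrt q$. The volume never exceeds $a^q$. ∎

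The next lemma is a quantitative form of a standard regularity argument for ideals of points.

**Lemma II.2.** *Let $S$ be $(D,\Lambda)$-independent, $\Lambda\ge1$, and $u\notin S$. Some $g\in\mathcal P_{D+1}$ vanishes on $S$ and satisfies $g(u)=1$ and $\|g\|\le L^{O(1)}\Lambda/\operatorname{dist}(u,S)$.*

*Proof.* For $s\in S$ choose $h_s\in\mathcal P_1$ with $h_s(s)=1$, $h_s(u)=0$ and $\|h_s\|=O(1/|u-s|)$. Take $g=1-\sum_sh_s\ell_s$, where the $\ell_s$ are Lagrange polynomials. ∎

For a fixed degree $B$ and a finite set $E$, define

$$\gamma_E(u)=\operatorname{dist}\big(v_B(u),\operatorname{range}\mathbf V_B(E)\big)=\max\{|g(u)|:g\in\mathcal P_B,\ \|g\|\le1,\ g|_E=0\}.$$

**Lemma II.3.** *Let $B\le D\le L$ and $T=(L/B+1)^N$. Let $S$ be $(D,\Lambda)$-independent.*

*(a) $S$ has a $(B,\Lambda^2)$-independent subset of size at least $|S|/T$.*

*(b) For every $E$, at most $T|E|$ points $u\in S$ satisfy $\gamma_E(u)\le\Lambda^{-2}$.*

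*Proof.* By shift invariance, the rows of $\mathbf V_D(S)$ are covered by at most $T$ copies of $\mathbf V_B(S)$ with unimodular column scalings. Hence the $q$th singular value of $\mathbf V_B(S)$ is at least $1/(\sqrt T\Lambda)$, where $q=\lceil|S|/T\rceil$.

For (b), apply this to the points in question. Their matrix $\mathbf V_B$ is within $|S|^{1/2}\Lambda^{-2}$ of a matrix of rank at most $|E|$.

For (a), project onto the $q$ dominant left singular vectors and select $q$ columns of maximal volume. By Cramer's rule, every projected column is a combination of these with coefficients of modulus at most one. The selection thus loses at most a factor $|S|$ in the $q$th singular value. ∎

### B. Random determinants

The following is the nondefectivity theorem of Blomenhofer and Casarotti [7, Theorems 1.1 and 4.8], combined with Terracini's lemma. It applies because undamped harmonics with real amplitudes are Zariski dense in the corresponding Segre–Veronese cone.

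**Theorem II.4.** *If $D\ge1$ and $n\le m(2D+1)^N/d-d$, then $\mathbf J_D(Z)$ has full column rank for a generic set $Z$ of $n$ harmonics.*

Integrality makes this quantitative. The argument is related to Lawton's bound on small values of polynomials [17].

**Lemma II.5.** *Let $p\ne0$ have integer coefficients and degree at most $D$ in each of $q$ variables. Let these variables be independent and uniform on the unit circle. For $0\le\alpha\le1/2$ and $y\ge0$,*

$$\Pr\big(|p|\le e^{-yD}\big)\le e^{O(\alpha^2q)-\alpha y}.$$

*Proof.* For $|a|\le1$, the $j$th Taylor coefficient of $(1-az)^{-\alpha/2}$ is $O(\alpha j^{-3/4})$ when $j\ge1$. Parseval's identity gives $\mathbb E|z-a|^{-\alpha}\le e^{O(\alpha^2)}$, and the case $|a|>1$ follows by inversion. By Hölder's inequality, a monic $p$ of degree at most $D$ satisfies $\mathbb E|p(z)|^{-\alpha/D}\le e^{O(\alpha^2)}$.

Take leading coefficients one variable at a time. The last one is a nonzero integer, so $\mathbb E|p|^{-\alpha/D}\le e^{O(\alpha^2q)}$. Apply Markov's inequality. ∎

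### C. Two computational tools

Consider a set defined by a fixed number of polynomial equations and inequalities of degree $O(L)$ in a fixed number of real variables. One can compute $L^{O(1)}$ points of the set, meeting each connected component, in $L^{O(1)}$ operations [18, Chapter 13].

We also need to optimize over $O(L^N)$ harmonics at once. General methods cost $L^{O(L^N)}$, which is too much. We remove the logarithm in the exponent by combining the perturbation method of [19] with symmetry reduction, cf. [20].

**Lemma II.6.** *Let $n=O(L^N)$ unknowns $\theta_r$ be constrained to prescribed boxes in $\mathbb R^d$, of which a fixed number are distinct. Let $G$ be a polynomial map with $L^{O(1)}$ components, of degree $O(L)$ in $u$ and one in $c$. Then $\Phi=|y-\sum_rG(\theta_r)|^2$ can be minimized to within $2dn$ in $2^{O(L^N)}$ operations.*

*Proof.* Write coordinate $j$ of $\theta_r$ as an affine function of $z_{rj}+z_{rj}^{-1}$ with $|z_{rj}|=1$. Give the Laurent monomial $z^\alpha$ the weight $\sum|\alpha_{rj}|/D_j$. Each monomial of $\Phi$ involves at most two harmonics. We can therefore make all its weights at most $1/2$, with $D_j=O(L)$ for frequencies and $D_j=O(1)$ for amplitudes.

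It suffices to minimize $\Phi+\frac12\sum(z_{rj}^{D_j}+z_{rj}^{-D_j})$. Its critical points satisfy

$$z_{rj}^{D_j}-z_{rj}^{-D_j}=-(2/D_j)\,z_{rj}\,\partial\Phi/\partial z_{rj}.$$

These relations rewrite any monomial with some $|\alpha_{rj}|>D_j$ in terms of monomials of smaller weight. Call the remaining monomials *reduced*. Average all identities over the permutations of unknowns that share a box.

An averaged monomial is specified by a multiset of $n$ one-harmonic monomials $\omega$, each labelled by a box. Since $\sum_\omega e^{-\operatorname{wt}\omega}=O(L^N)$, the number of multisets of weight at most $W=O(n)$ is at most

$$2^ne^W\prod_\omega\big(1-\tfrac12e^{-\operatorname{wt}\omega}\big)^{-1}=2^{O(L^N)}.$$

We can reduce all of them, in order of increasing weight, within the stated time.

Let $o$ be the vector of reduced averages. One of its entries is $1$. For every box and every $\alpha\in\{0,\dots,n\}^d$, consider the power sum $p=\sum_rz_r^\alpha$ over that box. The reductions give a matrix $\mathbf M_p$ with $\mathbf M_po=p\,o$ at every critical point.

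Enumerate the joint eigenvalues of these matrices by successively intersecting eigenspaces. The nonzero intersections form a direct sum, so there are at most $2^{O(L^N)}$ at each stage. From a joint eigenvalue, Newton's identities give the possible values of each coordinate. A Kronecker–Vandermonde system then gives the multiplicities on their product grid. Discard solutions that are not multisets on the torus, and keep the best one. ∎

## III. From MHR to Local MHR Problems

We use the following model. *The pairs $(f_r,c_r)$ are independent. Each $f_r$ is uniform on $\mathbb T^N$. Given $f_r$, the vector $c_r$ has entries of modulus at most one and a density bounded by $\rho$.* We assume $N\ge2$ and $R\le(1-\epsilon)R_*$.

### A. Scales and patches

Fix a power of two $L_1$ such that $\min_nI_n/L_1$ exceeds a large constant. Let $K_n$ be the largest multiple of $L_1$ with $2K_n+1\le I_n$. We use only the samples with $|k_n|\le K_n$. By FBA, the combinations of $x(k)$ and $\overline{x(-k)}$ separate the real and imaginary parts of the amplitudes. Thus (1) holds with $c_r\in[-1,1]^m$.

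A *scale* is a power of two $L\le L_1$. At this scale put $W_n=K_n/L$ and use the coordinates $u_n=W_nf_n$. The harmonics form a periodic configuration in $\mathbb R^N$. Their mean number per unit cube is

$$\bar n=R/\textstyle\prod_nW_n\le(1-\epsilon/2)\,(m/d)\,(2L)^N.\tag{5}$$

Let $\phi(u)=\prod_n(\sin\pi u_n/\pi u_n)^2$. We choose small negative powers of two $\beta,\lambda,t,\delta,\kappa$, in this order, and then take $L$ large. First require $(1-10\beta)^N>1-\epsilon/4$, and put

$$B=\beta L,\quad A=L-10B,\quad A_1=A+2B+2,\quad \eta_L=e^{-B/(10d)},\quad\Lambda_L=\eta_L^{-\lambda}.$$

Choose $t\le1/8$ so that $\phi^B\ge1/\Lambda_L$ on $[-t,t]^N$. This condition does not depend on $L$. The requirements on $\lambda,\delta,\kappa$ appear below. Constants in $O(\cdot)$ may depend on $N,M,\epsilon,\rho,\beta,\lambda,t$, but not on $\delta$ or $\kappa$.

Partition space by grids into *tiles* of side $t$ and *cells* of side $\kappa$. The *patch* $Q$ of a tile is the concentric unit cube. When considering one tile, we move the origin to its centre $u_0$ and identify $Q$ with $\mathbb T^N$. Let $Z$ be the set of true harmonics in $Q$.

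### B. Local data

The Fourier transform of $\phi^h$ is a B-spline supported in $[-h,h]^N$ and bounded by one. For $\|k\|_\infty\le L-h$, Poisson summation gives

$$y_h(k):=\sum_{(u,c)}c\,\phi(u)^he^{2\pi ik^Tu}=\frac1{\prod_nW_n}\sum_{|l_n|\le K_n}\widehat{\phi^h}(l/W-k)\,e^{-2\pi i(l/W)^Tu_0}\,x(l).\tag{6}$$

The first sum runs over the whole periodic configuration, and $l/W$ is taken entrywise.

Call the local data *clean* if $\sum_{(u,c)}\phi(u)\le(2L)^{N+1}$ and noise changes each entry of $y_B$ and $y_{2B}$ by at most $e^{-L}$. Outside $Q$ we have $\phi\le4/\pi^2<e^{-0.9}$. Clean data therefore provide a linear functional $\mu$ on $\mathcal P^m_{L-B}$ with

$$\Big|\mu(w)-\sum_{\theta\in Z}\phi(u)^Bw[\theta]\Big|\le\eta_L^3\|w\|.\tag{7}$$

### C. Typical patches

**Lemma III.1.** *With probability at least $1-e^{-c(\kappa)L^N}$, a patch has the following properties.*

- *(T1) Each cell contains between $\kappa^N(\bar n-\kappa L^N)$ and $\kappa^N(\bar n+\kappa L^N)$ harmonics. At most $\kappa L^N$ harmonics lie within $1/L$ of a cell boundary.*
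- *(T2) $\operatorname{vol}\mathbf J_A(Z)\ge\exp(-\kappa L^{N+1})$.*

*Outside a further event of probability $O(P^{-4})$, it also has the following properties.*

- *(T3) For $1\le s\le L^N$ and $D=\lceil s^{1/N}\rceil$, every set $E$ of at most $s$ frequencies of $Z$ satisfies*
$$-\log\operatorname{vol}\mathbf V_D(E)\le O\big(D\,(s\log(2L^N/s)+\log P)\big).$$
- *(T4) For every $(u,c)\in Z$, the norm $|c|$, the distance from $u$ to the cell boundaries, and $\prod_{u'\ne u}\min(1,L|u-u'|)$ are all at least $P^{-8}$. The product runs over the other frequencies of $Z$.*

*Proof.* (T1) follows from Chernoff's inequality. Condition on which harmonics lie in $Q$, and assume that their number $n$ is at most $\bar n+\kappa L^N$. Their frequencies are independent and uniform on $\mathbb T^N$.

By (5) and Theorem II.4, $\mathbf J_A$ has a nonzero maximal minor. After removing a monomial and factors $2\pi i$, it is an integer polynomial $p$. Its degree is $O(L)$ in each generator $e^{2\pi iu_j}$ and at most $N$ in each amplitude coordinate. Let $p_0$ be its lexicographically leading coefficient in the amplitudes.

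We have $\int_{-1}^1|c-a|^{-1/2}dc\le4$ for all $a$. The argument of Lemma II.5 therefore bounds the expectation of $|p/p_0|^{-1/(2N)}$, given the frequencies, by $e^{O(n)}$. Apply Markov's inequality to this ratio, and apply Lemma II.5 to $p_0$ with $\alpha$ a small multiple of $\kappa$. Both $|p/p_0|$ and $|p_0|$ exceed $\exp(-\kappa L^{N+1}/2)$ with the required probability. This proves (T2).

For (T3), any $|E|$ distinct exponents in $\{0,\dots,D\}^N$ give a nonzero integer minor. Use Lemma II.5 with $\alpha=1/2$ and a union bound over $s$ and the $e^{O(s\log(2L^N/s))}$ subsets.

In (T4), the reciprocal of the product has expectation at most $(1+O(L^{-N}))^n=O(1)$, because $N\ge2$. Markov's inequality and union bounds prove all three claims. ∎

## IV. New Recovery Results for MHR

### A. Main results

**Theorem IV.1.** *Fix $N\ge2$, $M\ge1$, $\epsilon>0$ and $\rho$. There are a constant $C$ and an algorithm with the following property. Let $R\le(1-\epsilon)R_*$ harmonics be drawn from the model of Section III, and let $\min_nI_n\ge C\log P$. With probability at least $1-1/P$, the following holds for all $0<\nu\le P^{-C}$ and all noise of modulus at most $\nu$ per entry. Given $R$, $\nu$ and the noisy samples, the algorithm returns all frequencies and amplitudes, up to permutation, with error at most $P^C\nu$. It uses at most $P^C\log(1/\nu)$ operations.*

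**Theorem IV.2.** *Fix in addition $\tau>0$. There are a constant $C$ and an algorithm using at most $CP\log P$ operations with the following property. In the same model let $R\le(1-\epsilon)R_*$ be known, and let $\min_nI_n\ge C$. With probability at least $1-e^{-P/C}$, the following holds for all noise of Frobenius norm at most $P/C$. Apart from at most $\tau P$ true harmonics and $\tau P$ output entries, the output matches the true harmonics one-to-one. The error is at most $\tau/I_n$ in the $n$th frequency and $\tau$ in the amplitude.*

For $R$ proportional to $P$ the signal has energy of order $P^2$. The noise in Theorem IV.2 thus corresponds to a constant signal-to-noise ratio.

We compare a list with the true harmonics *at accuracy $\eta$* through a partial matching whose partners are within $\eta$ in the coordinates $(u,c)$. Unmatched true harmonics are *missed*, and unmatched entries are *false*.

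### B. The initial estimate

**Proposition IV.3.** *For each tile there is an event, depending only on $Z$ and of probability at least $1-e^{-c(\kappa)L^N}$, on which (T1) and the following hold. From any clean local data, $e^{C(\kappa)L^N}$ operations produce a list with $O(\sqrt\kappa L^N)$ false entries and missed harmonics in the tile, at accuracy $\eta_L$. The list always has $O(L^N)$ entries.*

*Proof.* Put $\psi=(2\phi)^B$. Call a cell *active* if it meets $\{\phi\ge1/2\}$, and let $Z^\circ$ be the true harmonics in active cells. For a configuration $Y$ define

$$G_j(Y)=\sum_{\theta\in Y}\psi(u)^jF_{A_1}(\theta),\qquad j=1,2.$$

Outside the active cells $\psi^j\le2\phi$. Hence $2^{jB}y_{jB}$ gives $G_j(Z^\circ)$ up to an error $L^{O(1)}$.

A *candidate* has exactly $n_*=\lfloor\kappa^N(\bar n+\kappa L^N)\rfloor$ harmonics in every active cell. Under (T1), padding $Z^\circ$ with zero amplitudes gives a candidate. The functions $\psi^jF_{A_1}$ are entire and bounded by $e^{O(L)}$ for complex $|u_n|\le2$. Taylor polynomials of degree $O(L)$ therefore approximate them within $1$ on $Q$. Lemma II.6 finds a *fit*, meaning a candidate $Z'$ with

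$$|G_j(Z')-G_j(Z^\circ)|\le L^{O(1)},\qquad j=1,2.\tag{8}$$

We output its harmonics in the tile. We will show that, with high probability, every fit is mostly correct.

Condition on the assignment of harmonics to cells, with counts as in (T1). Put $\Gamma=\exp(\kappa L^{N+1})$, which dominates any factor $L^{O(L^N)}$. Call $Z^\circ$ *good* if $\operatorname{vol}\mathbf J_A(Z^\circ)\ge\Gamma^{-2}$. This follows from (T2).

For each active cell let $b=\lceil\max\psi\rceil$. On that cell, $be^{-O(\kappa L)}\le\psi\le b$, and the first two derivatives of $\psi^jF_{A_1}$ are at most $b^jL^{O(1)}$. Divide each of the $d$ coordinate ranges of a harmonic in the cell into $b$ equal parts. This partitions both the true configurations and the candidates into *boxes*. There are $H=\prod_{\text{cells}}b^{dn_*}$ candidate boxes, and (T1) gives $\prod_{Z^\circ}b^d\ge H\Gamma^{-O(1)}$.

*1) A small-ball bound.* By (4), the Jacobian of $G_1$ at a good configuration has volume at least $H\Gamma^{-O(1)}$. This volume is at most the sum of the moduli of its $2^{O(L^N)}$ real maximal minors.

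After the substitution $a=\psi(u)c$, the map $G_1$ is polynomial of degree $O(L)$ in the amplitudes, sines and cosines. By Bézout's theorem, each square subsystem has at most $L^{O(L^N)}$ nondegenerate solutions. Integrate each minor by the change-of-variables formula. For every ball $\mathcal B$ of radius $L^{O(1)}$ we obtain

$$\operatorname{Leb}\{Z^\circ\text{ good}:G_1(Z^\circ)\in\mathcal B\}\le H^{-1}\Gamma^{O(1)}.\tag{9}$$

*2) Fits are nearly tangent.* Discard the true boxes whose good part has relative measure below $\Gamma^{-1}$. Fix a good base point in each remaining true box, and any base point in each candidate box. Call a pair of boxes *close* if it contains configurations satisfying (8).

The map $G_1$ varies by $L^{O(1)}$ on a box. By (9), the true boxes close to one candidate box have total measure at most $H^{-1}\Gamma^{O(1)}$. Summed over all close pairs, the measure of the true box is thus at most $\Gamma^{O(1)}$.

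Fix a close pair and rescale the coordinates of each harmonic by its $b$. Let $\mathbf X$ and $\mathbf X'$ be the Jacobians of $G_2$ at the two base points in these coordinates. On each box, $G_2$ is affine up to an error $L^{O(1)}$. If two true configurations both have a fit in the candidate box, their difference $\xi$ therefore satisfies

$$\xi^T\big(\mathbf I+\mathbf X^H(\mathbf I+\mathbf X'\mathbf X'^H)^{-1}\mathbf X\big)\xi\le L^{O(1)}.$$

The determinant of this form is $\mathcal V([\mathbf X,\mathbf X'])^2/\mathcal V(\mathbf X')^2$. The configurations with such a fit thus have relative measure at most $\Gamma\,\mathcal V(\mathbf X')/\mathcal V([\mathbf X,\mathbf X'])$.

Sum over the close pairs for which this bound is below a sufficiently large negative power of $\Gamma$. The conditional density of $Z^\circ$ is at most $e^{C(\kappa)L^N}$. Hence, outside an event of probability $\Gamma^{-1/2}$, every fit of a good $Z^\circ$ satisfies

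$$H\Gamma^{-O(1)}\le\mathcal V([\mathbf X,\mathbf X'])\le\Gamma^{O(1)}\mathcal V(\mathbf X')\le H\Gamma^{O(1)}.\tag{10}$$

The first inequality uses goodness of the base point. The last is Hadamard's inequality.

*3) Tangency identifies the frequencies.* Replace $Z^\circ$ and $Z'$ by their base points. This moves each harmonic by $O(1/b)$ and preserves (8) for $j=1$. Put $\Lambda=e^{\sqrt\kappa L}$ and $\zeta=e^{-B/(4d)}$. In this proof, *few* means $O(\sqrt\kappa L^N)$. Let $\Omega$ be the union of the cells on which $\psi\ge e^{B/2}$, and let $S_0$ list the frequencies of $Z'$ in $\Omega$.

Consider the columns of $\mathbf X'$ belonging to the first amplitude coordinate on $S_0$. Bound all other columns by Hadamard's inequality. Then (10) gives

$$\det\big(e^{-B}\mathbf I+\mathbf V_{A_1}(S_0)^H\mathbf V_{A_1}(S_0)\big)\ge\Gamma^{-O(1)}.$$

Apply Lemma II.1 to $\mathbf V_{A_1}(S_0)$ stacked on $e^{-B/2}\mathbf I$. Since $e^{-B/2}\ll1/\Lambda$, deleting few points leaves an $(A_1,\Lambda)$-independent set $S_1$. Likewise, deleting few harmonics from $Z^\circ$ leaves an $(A,\Lambda)$-regular set $Z_1$.

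Let $S\subseteq S_1$ consist of the points at distance at least $\zeta$ from all frequencies of $Z_1$. Choose $S'\subseteq S$ by Lemma II.3(a). For each $\theta\in Z_1$, multiply its dual polynomials by the polynomial of Lemma II.2 that vanishes on $S'$ and equals one at the frequency of $\theta$. The products have norm $\Lambda^{O(1)}$, except for at most $|S'|$ harmonics within $\Lambda^{-3}$ of $S'$. For these the norm is at most $\Lambda^{O(1)}/\zeta$.

Append the Lagrange polynomials of $S'$, multiplied by $e_1$. The pairing of all these polynomials with $[\mathbf J_{A_1}(Z_1),\,e_1\otimes\mathbf V_{A_1}(S')]$ is block triangular with determinant one. The latter matrix therefore has volume at least $\Lambda^{-O(L^N)}\zeta^{d|S'|}$. Restoring the column weights gives

$$\mathcal V([\mathbf X,\mathbf X'])\ge H\Lambda^{-O(L^N)}\big(e^{B/2}\zeta^d\big)^{|S'|}=H\Lambda^{-O(L^N)}e^{B|S'|/4}.$$

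By (10), $S'$ has few points, and hence so has $S$.

The points of $S_1$ are much more than $2\zeta$ apart, so those outside $S$ have distinct partners in $Z_1$. By (T1), few partners lie outside $\Omega$, and we discard those pairs. The candidate has at least as many harmonics in $\Omega$ as $Z^\circ$. Thus the set $E$ of unmatched frequencies in $\Omega$, of either kind, has few elements.

*4) The amplitudes.* By Lemma II.3(b), all but few matched $(u,c)\in Z_1$ have $\gamma_E(u)>\Lambda^{-2}$. For such a harmonic, some polynomial in $\mathcal P_{A+B}$ of norm $\Lambda^{O(1)}$ equals one at $u$ and vanishes on $E$ and on the other frequencies of $Z_1$. Apply it to (8) with $j=1$. If $c'$ is the partner's amplitude, then

$$\psi(u)|c-c'|\le\Lambda^{O(1)}(e^{B/2}+2^B\zeta)\le\Lambda^{O(1)}2^B\zeta.$$

On the tile $\psi\ge2^B\zeta^{1/4}$. The error is therefore at most $\Lambda^{O(1)}\zeta^{3/4}$, well below $\eta_L=\zeta^{2/5}$. Returning from the base points changes the error negligibly. Restricting to the tile breaks few pairs, by (T1). ∎

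### C. Refinement

The next step improves the accuracy and repairs errors at the same time. The number of missed harmonics in the output does not depend on the number missed in the input, and the number of false entries is reset. Let $T=(1/\beta+1)^N$.

**Proposition IV.4.** *Let $\lambda$ be sufficiently small, $\Lambda=\Lambda_L$ and $\eta\in\{\eta_L,\eta_L^{3/2}\}$. Assume that the local data are clean and that*

*(i) $Z$ becomes $(A_1,\Lambda)$-regular after deleting at most $s_0$ harmonics;*

*(ii) every set of at most $s$ frequencies of $Z$ becomes $(B,\Lambda)$-independent after deleting at most $s_0$ points.*

*Suppose a list for the patch has at most $s$ missed harmonics and $s_1$ false entries at accuracy $\eta$. Then $L^{O(1)}$ operations produce a list at accuracy $\eta^{3/2}$ with at most $2Ts_0$ false entries. It misses at most $s_0+T(s_1+2s_0)$ harmonics of the tile.*

*Proof.* We write $X\lesssim Y$ for $X\le\Lambda^{O(1)}Y$, with an exponent independent of $\lambda$. Taking $\lambda$ small makes all such factors negligible compared with $\eta^{-1/2}$.

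Let $E$ be the missed harmonics and $E'$ the false entries. Let $E_0$ consist of the harmonics deleted in (i) and those deleted from $E$ in (ii), so that $|E_0|\le2s_0$. We identify these sets with their frequencies where convenient. Put $a_r=\phi(u_r)^Bc_r$.

Call a harmonic of the tile *recoverable* if $\gamma_{E'\cup E_0}(u_r)>\Lambda^{-2}$. By Lemma II.3(b), at most $s_0+T(s_1+2s_0)$ are not recoverable.

*1) The test.* Let $\hat\theta_1,\hat\theta_2,\dots$ be the list. For each index $j$, and also for $j=0$, define a norm on $\mathcal P^m_{A_1+2B}$ by

$$\|w\|_j^2=\|w\|^2+\sum_{l\ne j}\Big(\eta^{-4}|w[\hat\theta_l]|^2+\eta^{-2}|\nabla w[\hat\theta_l]|^2\Big).$$

Let $E_{[j]}$ be $E$ together with the partner of $\hat\theta_j$, if any. For $p\in\mathcal P_{4B+4}$, Taylor's formula and (7) give

$$\Big|\mu(pw)-\sum_{r\in E_{[j]}}p(u_r)\,a_r^Tw(u_r)\Big|\lesssim\eta^2\|p\|\,\|w\|_j.\tag{11}$$

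Call $(u,a)\in\mathbb T^N\times[-1,1]^m$ *$j$-admissible* if $|a|\ge\Lambda^{-3}$ and the following hold for a large constant $C_1$.

- (A1) For each $i\le m$ there is $w_i$ with $w_i(u)=e_i$ and $\|w_i\|_j\le\Lambda^{C_1}$.
- (A2) There is $g\in\mathcal P_{2B+1}$ with $g(u)=1$ and
$$\|g\|^2+\eta^{-4}\sum_{q,w}\big|\mu(gqw)-q(u)\,a^Tw(u)\big|^2\le\Lambda^{C_1}.$$

Here $q$ runs over an orthonormal basis of $\mathcal P_{2B+3}$, and $w$ runs over a basis orthonormal for $\|\cdot\|_j$.

Both conditions are least-squares problems with a fixed positive definite quadratic part and at most $m$ linear constraints. Their optimal values are rational functions of degree $O(L)$ in $a$ and the sines and cosines of $2\pi u$. By Section II-C, we can compute a point in every component of every admissible set. Let $Y$ be the collection of these points.

*2) Recoverable harmonics pass.* Let $r$ be recoverable. Let $j$ index its partner, with $j=0$ if it is missed. Choose $g_0\in\mathcal P_B$ vanishing on $E'\cup E_0$, with $g_0(u_r)=1$ and $\|g_0\|\le\Lambda^2$.

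Multiply the dual polynomials of $r$ by $g_0^2$. The products annihilate all false entries and all other harmonics of $Z$, so their $j$-norms are $\lesssim1$. This gives (A1). For (A2), multiply $g_0$ by the polynomial of Lemma II.2 that vanishes on $E\setminus(E_0\cup\{r\})$, and use (11). Thus $(u_r,a_r)$ is $j$-admissible for a suitable $C_1$.

*3) The test is reliable away from $E_0$.* Let $(u,a)$ be $j$-admissible with $\gamma_{E_0}(u)>\Lambda^{-12}$. We claim that

$$|(u,a)-(u_r,a_r)|\lesssim\eta^2\quad\text{for some }r\in Z\setminus E_0.\tag{12}$$

The set $E_{[j]}\setminus E_0$ is nonempty. Otherwise a polynomial $q$ vanishing on $E_0$ would give $|a|\lesssim\eta^2$ in (A2). Let $r$ be its element with frequency nearest to $u$. The others are at distance at least $\Lambda^{-2}/2$ from $u$.

There is $q_0\in\mathcal P_{2B+2}$ vanishing on $E_{[j]}\setminus\{r\}$, with $q_0(u)=1$ and $\|q_0\|\lesssim1$. It is the product of a polynomial vanishing on $E_0$, one from Lemma II.2, and at most one factor of degree one for the partner of $\hat\theta_j$. Combining (11), (A1) and (A2) gives, for all $h\in\mathcal P_1$,

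$$\big|g(u_r)q_0(u_r)h(u_r)\,a_r^Tw_i(u_r)-h(u)\,e_i^Ta\big|\lesssim\eta^2\|h\|.$$

Choose $h$ of bounded norm that vanishes at $u_r$ and has $|h(u)|\ge|u-u_r|$. Since $|a|\ge\Lambda^{-3}$, we get $|u-u_r|\lesssim\eta^2$. Then $h=1$ gives $|a-a_r|\lesssim\eta^2$, proving (12).

If $r$ is recoverable, then $\gamma_{E_0}\ge\Lambda^{-3}$ within distance $\Lambda^{-3}$ of $u_r$. Every admissible point with frequency in that neighbourhood satisfies (12) with this $r$. So does the whole component containing $(u_r,a_r)$, and hence so does a point of $Y$.

*4) Pruning.* Choose a maximal subset $Y'\subseteq Y$ whose frequencies are $\Lambda^{-4}$-separated. It contains exactly one point satisfying (12) for each recoverable $r$, and at most one for any other $r$. Keep a point of $Y'$ with frequency $u$ if some $p\in\mathcal P_{A_1+B}$ satisfies

$$p(u)=1,\qquad\Lambda^{-10}\|p\|^2+\Lambda^2\sum_{u'\ne u}|p(u')|^2\le1,$$

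where $u'$ runs over the frequencies of $Y'$.

These polynomials form an approximate Lagrange basis, so the kept frequencies are $(A_1+B,\Lambda^6)$-independent. By Lemma II.3(b), at most $2Ts_0$ of them have $\gamma_{E_0}\le\Lambda^{-12}$. All others satisfy (12).

The point belonging to a recoverable $r$ is kept. Indeed, let $\ell_r$ be its Lagrange polynomial in the regular set. The product $g_0\ell_r$ has norm at most $\Lambda^4$. Its modulus is at most $\Lambda^{-8}$ wherever $\gamma_{E_0}\le\Lambda^{-12}$. At the remaining points of $Y'$ it is within $\lesssim\eta^2$ of the desired value, $1$ or $0$. After normalization it passes the test.

Finally, retain the kept points with $u\in[-t,t]^N$. For each, output $(u,a/\phi(u)^B)$, with the amplitude clipped to $[-1,1]^m$. ∎

### D. Conditioning without exceptions

At logarithmic scale the exceptional sets can be removed.

**Lemma IV.5.** *Let $\delta$ and then $\kappa$ be sufficiently small, and let $L/\log P$ be sufficiently large. If (T1)–(T4) hold, then (i) and (ii) of Proposition IV.4 hold with $s=\delta L^N$ and $s_0=0$.*

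*Proof.* Let $E$ be a set of at most $s$ true frequencies, and let $u\notin E$ be another. By (T3) and Lemma II.1, a set of at most $2^j$ true frequencies becomes $(D_j,\Lambda_{(j)})$-independent after deleting at most $2^{j-1}$ points, where

$$D_j=\lceil2^{j/N}\rceil,\qquad\log\Lambda_{(j)}=O\big(D_j(\log(2L^N/2^j)+2^{-j}\log P)\big).$$

Apply this to $E$, then to the deleted points, and so on down to $j=0$. This partitions $E$ into $O(\log L)$ independent sets. Multiply the polynomials that Lemma II.2 gives for these sets.

The product $g$ vanishes on $E$, equals one at $u$, and has degree $O(\delta^{1/N}L)\le B$. The points nearest to $u$ in the different sets are distinct. By (T4), the product of their reciprocal distances is at most $P^8L^{O(\log L)}$. Since $N\ge2$, the series $\sum_jD_j2^{-j}$ converges. Therefore

$$\log\|g\|\le O\big(\delta^{1/N}\log(1/\delta)L+\log P+\log^2L\big).\tag{13}$$

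This can be made an arbitrarily small multiple of $\log\Lambda_L$. Taking each point of a set in turn as $u$ proves (ii).

For (i), use (T2) and Lemma II.1 to write $Z=Z_1\cup E$, where $Z_1$ is $(A,e^{\sqrt\kappa L})$-regular and $|E|\le s$. We construct dual polynomials for all of $Z$.

For $\theta\in Z_1$, multiply its dual polynomials by $g^2$, with $g$ as above.

For $\theta=(u,c)\in E$, start from $w_0\in\mathcal P_1^m$ with a prescribed unit gradient at $\theta$ and norm $O(1/|c|)$. For each $\theta_r\in Z_1$ choose $h_r\in\mathcal P_1$ with $h_r(u_r)=1$ and $h_r(u)=0$. By (4), some combination $w_r$ of the dual polynomials of $\theta_r$ makes the gradients of $h_r^2w_r$ and $w_0$ agree at $\theta_r$. Then $w_0-\sum_rh_r^2w_r$ annihilates $Z_1$ and keeps its gradient at $\theta$. Multiply it by $g^2$, where $g(u)=1$ and $g$ vanishes on the rest of $E$.

In both cases, undo the unipotent factor in (4). The resulting polynomials have degree at most $A_1$. By (T4) and (13), their norms are at most $P^{O(1)}e^{\sqrt\kappa L}\|g\|^{O(1)}\le\Lambda_L^{1/2}$. This proves (i). ∎

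### E. Proofs of the main results

*Proof of Theorem IV.1.* For a large constant $C_2$, let $L_0$ and $L_1$ be the smallest powers of two with $L_0^N\ge C_2\log P$ and $L_1\ge C_2\log P$. There are $O(P)$ patches at the scales $L_0,2L_0,\dots,L_1$. With probability at least $1-1/P$, all of them satisfy (T1)–(T4), and the event of Proposition IV.3 holds for all patches at scale $L_0$. On this event all local data are clean, by (T1), (6) and $\nu\le P^{-C}$.

At scale $L$ put

$$s=\delta L^N,\qquad s_0=\delta^{1+1/(2N)}L^N.$$

By (T2), (T3) and Lemma II.1, conditions (i) and (ii) require $O(\kappa L^N)$ and $O(\delta^{1+1/N}\log(1/\delta)L^N)$ deletions, respectively. Both numbers are below $s_0$.

We maintain the following invariant: *at accuracy $\eta_L$, each tile has at most $3Ts_0$ false entries and at most $C_3s_0$ missed harmonics.* Here $C_3$ does not depend on $\delta$. For small $\kappa$, Proposition IV.3 establishes the invariant at scale $L_0$ in polynomial time.

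A *round* applies Proposition IV.4 to every patch and keeps the output lying in its tile. By (T1), restricting to a patch or a tile breaks only $O(\kappa L^N)$ matched pairs. A patch meets $O(1)$ tiles. Its input therefore has $O(s_0)$ false entries, with a constant independent of $C_3$. It has $O(C_3s_0)$ missed harmonics.

Choose $C_3$ to cover the resulting bound on missed harmonics in the output. Then choose $\delta$ so that $O(C_3s_0)\le s$. Each round now preserves both counts. Two rounds improve the accuracy to $\eta_L^{9/4}\le\eta_{2L}$. A tile at scale $2L$ is a union of $2^N$ old tiles, and $s_0$ grows by the same factor. The invariant thus passes to the next scale.

At scale $L_1$ we have $\Lambda=\Lambda_{L_1}\ge P^9$, so by (T4) no matched pair crosses a cell boundary. Lemma IV.5 allows $s_0=0$. One round removes all false entries and leaves at most $s$ missed harmonics per patch. A second round recovers all of those. We now have all $R$ harmonics at accuracy $\Lambda^{-2/\lambda}$.

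It remains to reach the noise level. For a harmonic in a tile, Lemma IV.5 and (4) give a polynomial $w$ of norm $\Lambda^{O(1)}$ such that $\phi^Bw$ has any prescribed unit gradient there and annihilates the rest of the patch. Its gradients at harmonics outside the patch sum to at most $\Lambda^{O(1)}e^{-0.9B}<1/2$. By (6), $\phi^Bw$ acts as a linear combination of the samples. The Jacobian of the full model therefore has a left inverse of norm $\Lambda^{O(1)}$. These exponents do not depend on $\lambda$.

The second derivatives of the model are $P^{O(1)}$. For small $\lambda$, the Gauss–Newton iteration with the Jacobian frozen at our estimate thus maps an error $\varepsilon$ to at most $\varepsilon/2+\Lambda^{O(1)}\nu$. Since $\Lambda$ is polynomial in $P$, the claimed accuracy is reached after $O(\log(1/\nu))$ steps. ∎

*Proof of Theorem IV.2.* Choose $\kappa$ small in terms of $\tau$, and then a large constant scale $L=L_1$. Compute (6) for all tiles by a constant number of FFTs. Apply Proposition IV.3 to each tile at constant cost.

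Changing one harmonic affects the event of that proposition for $O(1)$ tiles. By the bounded differences inequality, the event fails on at most a fraction $2\kappa$ of the tiles, except with probability $e^{-P/C}$.

The integer translates of $\phi$ sum to one, so the average of $\sum\phi(u)$ over tiles is $\bar n$. The bound on this sum required for clean data therefore fails on a fraction at most $1/L$. If the noise has norm $\sigma P$, then (6) and Parseval's identity bound the sum of squared local errors over all tiles by $C(L)\sigma^2P$. For a small constant $\sigma$, the data are thus clean on all but a fraction $O(\kappa)$ of the tiles.

The successful tiles contribute $O(\sqrt\kappa P)$ errors. The others contain $O(\kappa P)$ output entries. They also contain $O(\kappa P)$ true harmonics, by the lower bounds (T1) on the successful tiles. Finally, accuracy $\eta_L$ means frequency errors $O(L\eta_L/I_n)$, which are below $\tau/I_n$ for large $L$. ∎

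## V. Discussion

### A. Comparison with spatial smoothing

Table I compares the bounds for one snapshot. The first row bounds every method that needs full-rank factors after FBA and spatial smoothing, including the coupled CPD conditions of [1].

| | $N=2$ | $N=3$ | $N=4$ | $N=6$ |
|---|---|---|---|---|
| Smoothing with FBA, (3) | 0.343 | 0.173 | 0.087 | 0.022 |
| Parameter count with free damping | 0.333 | 0.250 | 0.200 | 0.143 |
| Limit (2), approached here | 0.500 | 0.400 | 0.333 | 0.250 |

TABLE I. Asymptotic values of $R/P$ for $M=1$.

The last row exceeds the second. In that range the data admit a continuum of decompositions with complex generators, so no uniqueness result for unconstrained Vandermonde factors applies to the original tensor. The undamped decomposition can still be computed stably.

### B. Scope

The proofs use the amplitudes only through their real dimension $m$. They therefore also cover one snapshot with real amplitudes, where $m=1$ and the limit is $P/(N+1)$.

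The exponent in Theorem IV.1 and the constant in Theorem IV.2 depend on $N$, $M$, $\epsilon$ and $\rho$, and in the latter case on $\tau$. They are large, and we do not propose the algorithms as practical replacements for ESPRIT. Noise in the data is covered, but rounding errors inside the computation are not analysed. We prove nothing for damped harmonics or for worst-case frequencies.

## VI. Conclusion

With few snapshots, spatial smoothing leaves a constant-factor gap below the identifiability limit of MHR. For independent, uniformly distributed undamped harmonics in fixed dimension, we showed that neither computation nor stability forces this gap. Any fixed fraction below the limit can be retrieved in polynomial time under inverse-polynomial noise, on arrays whose sides are at least logarithmic in $P$. Whether a practical estimator achieves the same range remains open.

## References

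[1] M. Sørensen and L. De Lathauwer, "Multidimensional harmonic retrieval via coupled canonical polyadic decomposition—Part I: Model and identifiability," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[2] N. D. Sidiropoulos, "Generalizing Carathéodory's uniqueness of harmonic parameterization to N dimensions," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[3] T. Jiang, N. D. Sidiropoulos, and J. M. F. ten Berge, "Almost-sure identifiability of multidimensional harmonic retrieval," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[4] X. Liu and N. D. Sidiropoulos, "Almost sure identifiability of multidimensional constant modulus harmonic retrieval," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[5] J. Liu and X. Liu, "An eigenvector-based approach for multidimensional frequency estimation with improved identifiability," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[6] J. Liu *et al.*, "Multidimensional frequency estimation with finite snapshots in the presence of identical frequencies," *IEEE Trans. Signal Process.*, vol. 55, 2007.

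[7] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335.

[8] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," *Duke Math. J.*, vol. 173, 2024.

[9] J. Brachat, P. Comon, B. Mourrain, and E. Tsigaridas, "Symmetric tensor decomposition," *Linear Algebra Appl.*, vol. 433, 2010.

[10] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[11] A. Fannjiang and W. Li, "Multidimensional Gradient-MUSIC: A global nonconvex optimization framework for optimal resolution," arXiv:2603.27379.

[12] N. Diab and D. Batenkov, "Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem," arXiv:2610.24670.

[13] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

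[14] G. D. Forney, *Concatenated Codes*. MIT Press, 1966.

[15] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[16] R. Pellikaan, "On decoding by error location and dependent sets of error positions," *Discrete Math.*, vol. 106/107, 1992.

[17] W. M. Lawton, "A problem of Boyd concerning geometric means of polynomials," *J. Number Theory*, vol. 16, 1983.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[19] B. Hanzon and D. Jibetean, "Global minimization of a multivariate polynomial using matrix methods," *J. Global Optim.*, vol. 27, 2003.

[20] J.-C. Faugère, G. Labahn, M. Safey El Din, É. Schost, and T. X. Vu, "Computing critical points for invariant algebraic systems," *J. Symbolic Comput.*, vol. 116, 2023.
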